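\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Consensus Steps of Deterministic Task Allocation with Short Messages: Nearly Tight Square-Root Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many consensus steps $n$ robots need to allocate $r$ tasks when they act deterministically and send short messages, as in the Decreasing Threshold Task Allocation (DTTA) algorithm of Li, Shin and Tsourdos. The objective functions are monotone submodular, and no robot can add more than $L$ tasks in succession with positive gain. For large $n$ and $r\ge 32nL$, every deterministic protocol with $b$-bit messages and a constant optimality bound is shown to need $\Omega\big(L/b+\sqrt{nL/(b\log(nL))}\big)$ steps in the worst case, whatever its messages encode. Conversely, there exist search orders, one per robot and independent of the objective functions, with which DTTA attains its bound $1/2-\epsilon$ in $\tilde O(L+\sqrt{nL})$ steps for fixed $\epsilon$. The two bounds agree up to polylogarithmic factors for messages of polylogarithmic length. An explicit variant takes $\tilde O(L+\sqrt r)$ steps, whereas freshly randomised orders take $\tilde O(L)$ with high probability. For bipartite matching with $n$ bidders, $n$ items and $\Theta(\log n)$-bit messages, the deterministic round complexity of a constant approximation lies between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$. The best earlier lower bound known to us for messages of unrestricted content is $\Omega(\log n/\log\log n)$.
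\end{abstract}

\noindent\textit{Key words:} Multi-robot systems, decentralised task allocation, consensus steps, communication complexity, spread families.

\section{Introduction}

A team of robots without a central planner has to divide its tasks by exchanging messages. If each robot values sets of tasks by a monotone submodular function, the Sequential Greedy Algorithm (SGA) secures half of the optimal value \cite{FNW}, but it spends one consensus step on every task. Since each step involves the whole network, the number of steps is a major cost of the allocation.

Several algorithms therefore allocate tasks in parallel. CBBA \cite{CBBA} lets robots bid on bundles, which are rebuilt after conflicts. Li, Shin and Tsourdos \cite{LST} proposed the lighter algorithm DTTA, based on the decreasing thresholds of \cite{BV}. In each step, every robot searches for one task whose marginal gain reaches the current threshold and announces it, and all announced tasks are allocated. DTTA is deterministic, has short messages and achieves an optimality bound of $1/2-\epsilon$. Its saving in consensus steps is demonstrated in \cite{LST} by simulation only. That saving depends on a choice which the algorithm leaves open, namely the order in which each robot searches the tasks. Identical robots with identical orders announce the same task, and the parallelism disappears.

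Rounds of communication have been studied for combinatorial auctions, and in particular for matching markets with $n$ bidders and $n$ items, where each bidder wants one item from a private list. Dobzinski et al.\ \cite{DNO} gave a randomised protocol that finds a nearly maximum matching in $O(\log n)$ rounds of $O(\log n)$-bit messages. They also proved that one deterministic round of $b$-bit messages guarantees only an $O((b+\log n)/n)$ fraction of the optimum, and they left deterministic protocols with several rounds open. Alon et al.\ \cite{ANRW} showed that a constant approximation with short messages needs $\Omega(\log\log n)$ rounds. Braverman and Oshman \cite{BO} raised this to $\Omega(\log n/\log\log n)$, and Assadi \cite{Assadi} proved a bound of the same form for subadditive bidders with polynomial-length messages. These three bounds apply to randomised protocols too, so they do not measure the cost of determinism.

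The closest earlier work is that of Nisan \cite{Nisan}. He proved a polynomial lower bound on the number of rounds for deterministic matching algorithms that see the lists only through demand queries, which return the first listed item in a prescribed order. This model captures a search in a prescribed order. It does not capture a robot that selects its message by examining its whole objective function, or that sends a hash or a sketch of it.

This leads to the question of the present paper. \emph{How many consensus steps does DTTA need with the best search orders, and can any other deterministic use of equally short messages do better?}

The answer is determined up to polylogarithmic factors, which $\tilde O$ hides. Suppose that there are $n$ robots and $r$ tasks, that $\epsilon$ is fixed, and that no robot can add more than $L$ tasks in succession with positive gain. Theorem~\ref{thm:upper} shows that suitable fixed orders make DTTA finish in $\tilde O(L+\sqrt{nL})$ steps on every instance. These orders are obtained by the probabilistic method. An explicit schedule achieves $\tilde O(L+\sqrt r)$ steps, and orders drawn at random after the instance is fixed achieve $\tilde O(L)$ steps with high probability. All three keep the optimality bound and the number of function evaluations of DTTA.

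The main result, Theorem~\ref{thm:lower}, shows that the square root cannot be avoided without randomness. For large $n$ and $r\ge32nL$, every deterministic protocol with $b$-bit messages and a constant optimality bound needs
\[
\Omega\left(\frac Lb+\sqrt{\frac{nL}{b\log(nL)}}\right)
\]
steps, even with unlimited computation. For matching markets with logarithmic messages this is $\Omega(\sqrt n/\log n)$, which separates deterministic from randomised protocols exponentially. Theorem~\ref{thm:long} shows that, on the class of instances used in the proof, the dependence on $b$ is also tight up to polylogarithmic factors. In particular, once $b$ and $kb$ exceed suitable multiples of $\log n$ and $\log^2 n$, the best guarantee of $k$ deterministic rounds in a matching market is $\min\{1,k^2b/n\}$ up to a factor $O(\log n)$ in either direction. This settles the question of \cite{DNO} up to logarithmic factors.

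The lower bound follows the plan, present in \cite{DNO,Nisan}, of confining everything that the robots reveal to a small common set of tasks. To carry it out for arbitrary messages over many steps, we keep the inputs that remain possible for each robot well spread. The spread lemma, developed for the sunflower problem \cite{ALWZ,FKNP}, then supplies a single small set that serves all robots at once. The way in which spread is restored after a message is adapted from the decompositions in \cite{GPW,KZ}. Sunflower methods were used earlier in two-party communication by Lovett et al.\ \cite{LMMPZ}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents and analyses the algorithms. Section~\ref{sec:lower} models a worst-case scenario and proves the lower bound. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section collects the definitions and the one non-elementary result used in the proofs. Throughout, $n\ge2$, $\log$ has base 2, and $\tilde O$ hides powers of $\log(nr)$.

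\begin{defn}[Task allocation]
There are a set $\A$ of $n$ robots and a set $\T$ of $r$ tasks. Robot $a$ has an objective function $f_a:2^\T\to\mathbb R_{\ge0}$ with $f_a(\emptyset)=0$. An allocation consists of disjoint sets $\T_a\subseteq\T$, and its value is $\sum_a f_a(\T_a)$. The largest value is denoted by $\OPT$.
\end{defn}

\begin{defn}[Submodularity and capacity]
The marginal gain of task $j$ is $\Delta f_a(j|S)=f_a(S\cup\{j\})-f_a(S)$. The function $f_a$ is \emph{monotone submodular} if $\Delta f_a(j|S)\ge\Delta f_a(j|S')\ge0$ whenever $S\subseteq S'$. It has \emph{capacity} $L$, where $L\ge1$ is an integer, if there are no tasks $j_1,\dots,j_{L+1}$ with $\Delta f_a(j_i|\{j_1,\dots,j_{i-1}\})>0$ for every $i$.
\end{defn}

All objective functions in this paper are monotone submodular. Every such function has capacity $r$, so $L$ is a parameter of the instance.

\begin{defn}[Protocol]
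In a \emph{consensus step}, all robots simultaneously broadcast a message. In a \emph{deterministic protocol with $b$-bit messages}, the message of robot $a$ is an element of $\{0,1\}^b$ determined by $a$, $f_a$ and the earlier messages. After the last step, the allocation is determined by the transcript, that is, by the record of all messages. The protocol has \emph{optimality bound} $\alpha$ if the value is at least $\alpha\,\OPT$ on every instance.
\end{defn}

Letting each robot compute its own set privately at the end would add no power. The inputs that produce a given transcript form a product set. If the outputs are always disjoint, then the unions of the sets that the individual robots could output under this transcript are also disjoint. These unions form an allocation that depends only on the transcript and has at least the same value.

\begin{defn}[Spread family]
A non-empty family $\G$ of sets is \emph{$p$-spread} if every set $Z$ is contained in at most $p^{|Z|}|\G|$ members of $\G$.
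\end{defn}

\begin{lemma}[Spread lemma \cite{ALWZ,FKNP,Bell}]\label{lem:spread}
There is an absolute constant $c_0$ with the following property. Let $w\ge2$ and $0<\delta\le1/2$, and let $\G$ be a $p$-spread family of non-empty subsets of a finite set, each of size at most $w$. Form $W$ by including each element independently with probability $\min\{1,c_0\,p\log(w/\delta)\}$. Then $W$ contains a member of $\G$ with probability at least $1-\delta$.
\end{lemma}

With this dependence on $\delta$, the lemma is a special case of Bell's form \cite{Bell} of the Park--Pham theorem \cite{PP}, because a $p$-spread family is not $p$-small in the sense of those papers.

\section{Algorithms and Analysis}\label{sec:alg}

This section gives two ways of directing the search in DTTA. Algorithm~\ref{alg:ordered} is DTTA with its search orders specified. Algorithm~\ref{alg:sched} replaces the orders with an explicit schedule.

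\subsection{Algorithms}

Fix $0<\epsilon<1/2$. In one initial step the robots find $d=\max_{a,j}f_a(\{j\})$, which we may assume to be positive. As in \cite{LST}, the threshold $\theta$ then runs through the values $d(1-\epsilon)^i\ge\epsilon d/r$, for $i=0,1,\dots$. Their number is
\[
H\le 1+\frac1\epsilon\ln\frac r\epsilon .
\]
A task $j$ is \emph{qualified} for robot $a$ if it is unallocated and $\Delta f_a(j|\T_a)\ge\theta$, where $\T_a$ is the current set of $a$. While $\theta$ is fixed, the qualified set of each robot can only shrink.

The function $MaxCoor$ is one consensus step. Each robot announces a task or \emph{none}, and each announced task goes to one of the robots that announced it. In \cite{LST} the winner has the largest marginal gain. The analysis below permits any rule. If the smallest robot index wins, each message after the initial step is just a task index or \emph{none}.

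\begin{algorithm}[ht]
\caption{Ordered DTTA for robot $a$}\label{alg:ordered}
\textbf{Input:} $f_a,\T,\A,\epsilon$, and an order $\pi_a$ of $\T$ \qquad \textbf{Output:} $\T_a\subseteq\T$
\begin{algorithmic}[1]
\State $\T_a\gets\emptyset$; obtain $d$ by one consensus step
\For{each threshold $\theta$, in decreasing order}
\Repeat
\State $j_a\gets$ the first qualified task in $\pi_a$, or \emph{none}
\State announce $j_a$ in $MaxCoor$, and add it to $\T_a$ if it is won
\Until{every robot announces \emph{none}}
\EndFor
\State \Return $\T_a$
\end{algorithmic}
\end{algorithm}

For Algorithm~\ref{alg:sched}, let $h=\lceil\sqrt r\rceil$ and split $\T$ into at most $h$ \emph{blocks} of at most $h$ tasks. At each threshold, a block is \emph{open} for a robot until that robot reports that it has no qualified task there. A robot with an open block is \emph{busy}. In each step, busy robots are seated at open blocks, with a limited number of seats per block. The seating depends only on the transcript, so every robot can compute it.

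\begin{algorithm}[ht]
\caption{Scheduled DTTA for robot $a$}\label{alg:sched}
\textbf{Input:} $f_a,\T,\A,\epsilon$ \qquad \textbf{Output:} $\T_a\subseteq\T$
\begin{algorithmic}[1]
\State $\T_a\gets\emptyset$; obtain $d$ by one consensus step
\For{each threshold $\theta$, in decreasing order}
\State open every block for every robot; $m\gets n$
\While{some robot is busy}
\State if at most $m/2$ robots are busy, set $m$ to their number
\State vacate all seats, and give each block $u=\lceil m/h\rceil$ seats
\State in index order, seat each busy robot at its first open block with a free seat, if any
\State $j_a\gets$ the first qualified task in the block where $a$ is seated, if any; otherwise \emph{none}
\State announce $j_a$ in $MaxCoor$, and add it to $\T_a$ if it is won
\State for each seated robot that announced \emph{none}, close its block for that robot
\EndWhile
\EndFor
\State \Return $\T_a$
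\end{algorithmic}
\end{algorithm}

Neither algorithm needs to know $L$.

\subsection{Analysis}

Put $\Lambda=2\lceil\log(8nr)\rceil$. The guarantees of the two algorithms are as follows.

\begin{theorem}\label{thm:upper}
Let the objective functions be monotone submodular with capacity $L$. Algorithms~\ref{alg:ordered} and~\ref{alg:sched} have optimality bound $(1-\epsilon)/2$ and use $O(rH)$ function evaluations per robot. Their numbers of consensus steps satisfy the following bounds.
\begin{enumerate}
\item[(i)] There are orders $(\pi_a)_{a\in\A}$, depending only on $n$ and $r$, with which Algorithm~\ref{alg:ordered} takes at most
\[
1+H+9\sqrt{H\min\{r,nL\}}+2HL\Lambda\log(2n)
\]
steps on every instance.
\item[(ii)] Algorithm~\ref{alg:sched} takes at most $1+H\,(5\lceil\sqrt r\rceil+L)\log(2n)$ steps.
\item[(iii)] Suppose that each robot in Algorithm~\ref{alg:ordered} draws an independent uniformly random order at each threshold. For every fixed instance and $0<\delta<1$, with probability at least $1-\delta$ there are at most $1+2H\big(1+L+\log(nrH/\delta)\big)$ steps.
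\end{enumerate}
\end{theorem}

The optimality bound comes from the usual threshold argument, as in \cite{BV,LST}, and is proved in the appendix. For the evaluations, note that a task examined by a robot is either unqualified or announced. An unqualified task stays so at the current threshold, and an announced task is allocated. Hence a robot can resume each search where it stopped, and it examines each task at most once per threshold.

Part (i) rests on a property of random orders. The use of random permutations to limit collisions against an adversary goes back at least to the Write-All algorithms of Anderson and Woll \cite{AW}. The next two lemmas have a width parameter $\ell$. Part (i) needs only $\ell=1$, and larger widths are used in Section~\ref{sec:long}.

Let $C_1,\dots,C_k$ be disjoint non-empty sets of tasks. An order \emph{threads} $(C_1,\dots,C_k)$ with width $\ell$ if it has a subsequence consisting of $\ell$ tasks of $C_1$, then $\ell$ tasks of $C_2$, and so on up to $C_k$.

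\begin{lemma}\label{lem:orders}
With probability at least $1-1/n$, independent uniformly random orders $(\pi_a)_{a\in\A}$ have the following property. For all positive integers $k,\ell$ with $k\ell\ge\Lambda$, and all disjoint non-empty $C_1,\dots,C_k$ of total size $M\le k^2\ell/6$, fewer than $\Lambda M/(k\ell)$ of the orders thread $(C_1,\dots,C_k)$ with width $\ell$.
\end{lemma}

\begin{proof}
Fix $\ell$ and the sets. There are at most $\prod_t|C_t|^\ell\le(M/k)^{k\ell}$ candidate subsequences. Each occurs in a random order with probability $1/(k\ell)!\le(e/(k\ell))^{k\ell}$. One order therefore threads the sets with probability at most
\[
\left(\frac{eM}{k^2\ell}\right)^{k\ell}\le2^{-k\ell}.
\]
Let $m=\lceil\Lambda M/(k\ell)\rceil$. Since $k\ell\ge\Lambda\ge2\log n$, the probability that at least $m$ orders thread them is at most
\[
n^m2^{-k\ell m}\le2^{-k\ell m/2}\le2^{-\Lambda M/2}\le(8nr)^{-M}.
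\]
A sequence of sets of total size $M$ is specified by listing its tasks and marking the boundaries, and only widths $\ell\le M$ can be threaded. This gives at most $M\,2^Mr^M\le(4r)^M$ cases. The total failure probability is at most $\sum_{M\ge1}(2n)^{-M}\le1/n$.
\end{proof}

Call orders with this property \emph{good}. A \emph{sweep of width $\ell$} is a finite sequence of steps with non-empty sets $A_1\supseteq A_2\supseteq\cdots$ of \emph{active} robots, subject to three conditions.
\begin{itemize}
\item In step $t$, a non-empty set $C_t$ of previously unallocated tasks is allocated to robots of $A_t$.
\item Every robot of $A_{t+1}$ announces exactly $\ell$ tasks in step $t$. They all belong to $C_t$, and they follow that robot's earlier announcements in its order.
\item No robot receives more than $L$ tasks.
\end{itemize}

\begin{lemma}\label{lem:sweep}
With good orders, a sweep of width $\ell$ that allocates $M$ tasks has at most $9\sqrt{M/\ell}+\lceil2L\Lambda/\ell\rceil\log(2n)$ steps.
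\end{lemma}

\begin{proof}
Let $k_0=\lceil2L\Lambda/\ell\rceil$, and cut the sweep into consecutive epochs. An epoch ends as soon as its length $k$ is at least $k_0$ and it has allocated at most $k^2\ell/6$ tasks, or when the sweep ends. Let epoch $i$ have $k_i$ steps, allocate $M_i$ tasks and begin with $m_i$ active robots. Then $M_i\le Lm_i$.

If $k_i>k_0$, the epoch did not end one step earlier, so $(k_i-1)^2\ell<6M_i$. In every case,
\begin{equation}\label{eq:epoch}
k_i\le k_0+\sqrt{6M_i/\ell}.
\end{equation}
Suppose that epoch $i$ is not the last. The order of each robot that is active after it threads the sets allocated during it. Since the orders are good and $k_i\ell\ge2L\Lambda$,
\[
m_{i+1}<\frac{\Lambda M_i}{k_i\ell}\le\frac{M_i}{2L}.
\]
It follows that $m_{i+1}\le m_i/2$ and $M_{i+1}\le M_i/2$. Thus there are at most $\log(2n)$ epochs, and $\sum_i\sqrt{M_i}\le\sqrt M/(1-2^{-1/2})$. Summing Eqn.~\eqref{eq:epoch} proves the lemma, because $\sqrt6/(1-2^{-1/2})<9$.
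\end{proof}

The next lemma concerns Algorithm~\ref{alg:sched}. Its count of idle steps is the standard argument for greedy open-shop schedules; see \cite{SSW}.

\begin{lemma}\label{lem:sched}
At a given threshold, Algorithm~\ref{alg:sched} spends at most $5h+L$ steps with any one value of $m$.
\end{lemma}

\begin{proof}
When $m$ is set, exactly $m$ robots are busy. Suppose that $5h+L$ steps are made with this value. Consider a robot $a$ that is still busy afterwards, and a block $B$ that is still open for it. In each of these steps, $a$ closes a block, wins a task, loses a task that it announced, or has no seat.

Robot $a$ closes at most $h$ blocks and wins at most $L$ tasks. Whenever it has no seat, all $u$ seats of $B$ are taken. In such a step either a task of $B$ is allocated, which happens at most $h$ times, or $u$ robots close $B$, which happens at most $m/u\le h$ times. Hence $a$ loses at least $2h$ times.

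Each allocated task causes at most $u-1\le m/h$ losses. The total number of losses is therefore at most $rm/h\le mh$. So at most $m/2$ robots remain busy, and either $m$ is reset or the threshold is finished.
\end{proof}

The last lemma adapts the analysis of randomised parallel matching \cite{AOST,DNO} to robots that take several tasks.

\begin{lemma}\label{lem:random}
In the setting of Theorem~\ref{thm:upper}(iii), fix a robot and a threshold. Let $Q_t$ be the qualified set of the robot after $t$ steps at this threshold, and let $v_t$ be the number of tasks it has won in those steps. Take $Q_t=\emptyset$ once the threshold is finished. Then $Y_t=(3/2)^t\,2^{-v_t}|Q_t|$ is a supermartingale.
\end{lemma}

\begin{proof}
Reveal each order only as far as it has been searched. All qualified tasks lie in the unrevealed part. Given the past, the robots therefore announce independent uniformly random qualified tasks.

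If $Q_t=\emptyset$, then $Y_{t+1}=Y_t=0$. Otherwise, let $\sigma$ be the average over $j\in Q_t$ of the conditional probability that no other robot announces $j$. The robot wins a task with probability at least $\sigma$. Tasks announced by other robots are allocated, so the conditional expectation of $|Q_{t+1}|$ is at most $\sigma|Q_t|$. Also $Q_{t+1}\subseteq Q_t$. Hence
\[
\mathbb E\big[2^{-(v_{t+1}-v_t)}|Q_{t+1}|\ \big|\ \text{past}\big]\le\min\{\sigma,\,1-\sigma/2\}\,|Q_t|\le\tfrac23|Q_t|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the step bounds in Theorem~\ref{thm:upper}]
Every allocated task has positive marginal gain, so no robot receives more than $L$ tasks.

For (i), take good orders, which exist by Lemma~\ref{lem:orders}. At each threshold, all steps but the last form a sweep of width 1, in which the active robots are those with a qualified task. Let $M_\theta$ be the number of tasks allocated at threshold $\theta$. Since $\sum_\theta M_\theta\le\min\{r,nL\}$, the Cauchy--Schwarz inequality gives $\sum_\theta\sqrt{M_\theta}\le\sqrt{H\min\{r,nL\}}$. Now sum Lemma~\ref{lem:sweep} over the thresholds.

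For (ii), $m$ takes at most $\log(2n)$ values per threshold, and Lemma~\ref{lem:sched} applies to each.

For (iii), $Y_0\le r$. By the maximal inequality for non-negative supermartingales and a union bound, with probability at least $1-\delta$ we have $Y_t\le nrH/\delta$ for all robots, thresholds and $t$. In that event, $Q_t\ne\emptyset$ implies $(3/2)^t\le2^LnrH/\delta$, and so $t\le2(L+\log(nrH/\delta))$. At most two further steps finish the threshold.
\end{proof}

The lazy variant LDTTA of \cite{LST} searches in order of stored marginal gain, and it does not enjoy such a bound. Take $n=r$ identical robots with $f_a(S)=\max_{j\in S}z_j$, where the $z_j\in(1-\epsilon,1]$ are distinct and the largest is 1. In LDTTA all robots without a task announce the best remaining task, so at least $n$ steps are needed. With good orders, Algorithm~\ref{alg:ordered} gives every robot one task within the first two thresholds, and by Lemma~\ref{lem:sweep} it takes $O(\sqrt n+H)$ steps in total.

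\section{Worst-Case Scenario}\label{sec:lower}

This section shows that no deterministic protocol with short messages improves on Theorem~\ref{thm:upper}(i) by more than polylogarithmic factors, when $n$ is large, $r\ge32nL$ and $\epsilon$ is fixed.

\subsection{Scenario Modelling}

Robot $a$ has a private \emph{list} $X_a\subseteq\T$ of the targets that suit its sensors, and it can serve $L$ of them. Its objective function is
\begin{equation}\label{eq:list}
f_a(S)=\min\{L,\,|S\cap X_a|\}.
\end{equation}
A task has marginal gain 1 if it lies in $X_a\setminus S$ and $|S\cap X_a|<L$, and marginal gain 0 otherwise. Hence $f_a$ is monotone submodular with capacity $L$. An instance of this form is a \emph{list instance}, and $L$ is known to all robots. The case $L=1$ is the matching market of \cite{DNO}.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that the following holds for all integers $n\ge2$, $L,k,b\ge1$ and $r\ge32nL$. For every deterministic protocol with $k$ consensus steps and $b$-bit messages, there is a list instance of capacity $L$ with $\OPT=nL$ on which the protocol obtains value at most
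\[
c\cdot\min\big\{\,k(kb+L)\log(nL),\ \ nkb+L\,\big\}.
\]
\end{theorem}

Set
\[
N=32nL,\qquad w=2k(b+1)+4L,\qquad p=\frac{2w}{N}.
\]
Note that $w\le4(kb+L)$. If $w>N/4$, both terms in the minimum exceed $nL$, and any instance with $\OPT=nL$ will do. We may therefore assume that $w\le N/4$, so that $p\le1/2$. All lists will be $w$-element subsets of a fixed set of $N$ tasks. The other tasks have no value and are ignored.

An adversary fixes the messages one step at a time, while keeping many lists possible for each robot. A \emph{state} is a pair $(\F,K)$, where $\F$ is a non-empty family of lists that all contain $K$, and $\{X\setminus K:X\in\F\}$ is $p$-spread. The set $K$ is the \emph{kernel}, and it consists of the tasks that the adversary has conceded to be on the list. The \emph{weight} of the state is
\[
\Phi(\F,K)=\frac{|\F|}{p^{|K|}\binom Nw}.
\]
A given set $Z$ lies in at most a fraction $(w/N)^{|Z|}=(p/2)^{|Z|}$ of all lists. This has two consequences. The family of all lists, with empty kernel, is a state of weight 1. Moreover, every state satisfies
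\begin{equation}\label{eq:weight}
\Phi(\F,K)\le2^{-|K|}.
\end{equation}

The first lemma shows that a message can be fixed at a small cost in weight, and in many different ways.

\begin{lemma}\label{lem:split}
Let $(\F,K)$ be a state and let $\mu:\F\to\{0,1\}^b$ be any map. There are states $(\F_i,K_i)$ such that the $\F_i$ are disjoint subfamilies of $\F$ covering more than half of it, $\mu$ is constant on each $\F_i$, and $\Phi(\F_i,K_i)\ge2^{-b-1}\Phi(\F,K)$.
\end{lemma}

\begin{proof}
Repeat the following operation while at least half of $\F$ is uncovered. Among the uncovered lists, take a largest class $\R$ on which $\mu$ is constant. Then $|\R|\ge2^{-b-1}|\F|$. Write $\R(Z)=\{X\in\R:Z\subseteq X\}$. Choose $K_i\supseteq K$ to maximise $|\R(K_i)|\,p^{-|K_i|}$, and put $\F_i=\R(K_i)$.

Comparison with the choice $K_i=K$ gives
\[
|\F_i|\,p^{-|K_i|}\ge|\R|\,p^{-|K|}\ge2^{-b-1}|\F|\,p^{-|K|}.
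\]
So $\F_i$ is non-empty and has the required weight. For $Z$ disjoint from $K_i$, comparison with $K_i\cup Z$ gives $|\R(K_i\cup Z)|\le p^{|Z|}|\F_i|$. Thus $(\F_i,K_i)$ is a state. Each operation covers at least one new list, so the process ends.
\end{proof}

The second lemma uses this freedom to place the new kernel tasks of all $n$ robots in one set, whose size exceeds that of a single list by only a logarithmic factor.

\begin{lemma}\label{lem:common}
For each robot $a$, let $(\F_a,K_a)$ be a state with $|K_a|\le w/2$, and let $\mu_a:\F_a\to\{0,1\}^b$ be any map. There are a set $W$ of at most $8c_0w\log(4nw)$ tasks and states $(\F'_a,K'_a)$ such that, for every $a$,
\[
\F'_a\subseteq\F_a,\qquad K'_a\subseteq K_a\cup W,\qquad \Phi(\F'_a,K'_a)\ge2^{-b-1}\Phi(\F_a,K_a),
\]
and $\mu_a$ is constant on $\F'_a$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} to each robot. Let $\G_a$ consist of the sets $X\setminus K_a$ for the covered lists $X\in\F_a$. These sets are non-empty and have size at most $w$. Since $|\G_a|>|\F_a|/2$, a non-empty set $Z$ lies in at most $2p^{|Z|}|\G_a|\le(2p)^{|Z|}|\G_a|$ of them. Hence $\G_a$ is $2p$-spread.

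Include each of the $N$ tasks in $W$ independently with probability $q=\min\{1,2c_0p\log(4nw)\}$. By Lemma~\ref{lem:spread} with $\delta=1/(4n)$ and a union bound, with probability at least $3/4$ the set $W$ contains a member of every $\G_a$. By Markov's inequality, with probability at least $1/2$,
\[
|W|\le2qN\le8c_0w\log(4nw).
\]
Fix a set $W$ with both properties. For each $a$, choose a covered list $X$ with $X\setminus K_a\subseteq W$, and let $(\F'_a,K'_a)$ be the state from Lemma~\ref{lem:split} whose family contains $X$. Then $K'_a\subseteq X\subseteq K_a\cup W$. The other properties come from Lemma~\ref{lem:split}.
\end{proof}

The third lemma turns the final states into an instance. It shows that the protocol gains little outside the kernels, although a full allocation exists.

\begin{lemma}\label{lem:final}
Let $(\F_a,K_a)$ be states with $|K_a|\le w/2$, and let $(\T_a)$ be an allocation of the $N$ tasks. There are lists $X_a\in\F_a$ for which $\OPT=nL$ and
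\[
\sum_a f_a(\T_a)\le\Big|\bigcup_aK_a\Big|+6w.
\]
\end{lemma}

\begin{proof}
Choose the lists one robot at a time, reserving $L$ listed tasks for each robot. When robot $a$ is reached, let $U$ be the set of tasks reserved so far, so that $|U|\le nL$. A uniformly random $X\in\F_a$ contains any given task outside $K_a$ with probability at most $p$. Therefore
\[
\mathbb E\,|(X\setminus K_a)\cap\T_a|\le p|\T_a|,\qquad
\mathbb E\,|(X\setminus K_a)\cap U|\le p\,nL=\frac w{16}.
\]
By Markov's inequality, some $X_a\in\F_a$ satisfies both
\[
|(X_a\setminus K_a)\cap\T_a|\le3p|\T_a|\qquad\text{and}\qquad|(X_a\setminus K_a)\cap U|\le\frac{3w}{16}.
\]
Then $|X_a\setminus U|\ge w/2-3w/16\ge w/4\ge L$, so $L$ new tasks of $X_a$ can be reserved.

The reserved sets form an allocation of value $nL$, which is the largest possible. Since the sets $\T_a$ are disjoint,
\[
\sum_af_a(\T_a)\le\sum_a|\T_a\cap K_a|+3p\sum_a|\T_a|\le\Big|\bigcup_aK_a\Big|+3pN,
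\]
and $3pN=6w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct, for $t=0,\dots,k$, states $(\F_a,K_a)$ with three properties.
\begin{enumerate}
\item[(a)] All choices of lists in $\prod_a\F_a$ produce the same messages in the first $t$ steps.
\item[(b)] $\Phi(\F_a,K_a)\ge2^{-t(b+1)}$ for every $a$.
\item[(c)] $\big|\bigcup_aK_a\big|\le8c_0\,t\,w\log(4nw)$.
\end{enumerate}
By Eqn.~\eqref{eq:weight}, property (b) implies $|K_a|\le t(b+1)\le w/2$.

For $t=0$, give each robot the family of all lists and the empty kernel. Suppose that the properties hold for some $t<k$. By (a), the next message of robot $a$ is a function $\mu_a$ of its own list $X_a\in\F_a$ alone. Lemma~\ref{lem:common} then gives states that satisfy the properties for $t+1$.

After step $k$, every choice of lists in $\prod_a\F_a$ leads to the same allocation $(\T_a)$. Lemma~\ref{lem:final} selects such a choice with $\OPT=nL$. By (b) and (c), the value obtained on it is at most
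\[
\min\big\{8c_0\,kw\log(4nw),\ nk(b+1)\big\}+6w.
\]
Finally, $w\le4(kb+L)$, and $w\le8nL$ gives $\log(4nw)\le7\log(nL)$. The theorem follows.
\end{proof}

\begin{corollary}\label{cor:steps}
Fix $0<\alpha\le1$, and let $n\ge2c/\alpha$ and $r\ge32nL$. A deterministic protocol with $b$-bit messages and optimality bound $\alpha$ on list instances of capacity $L$ needs
\[
k=\Omega\left(\frac Lb+\sqrt{\frac{nL}{b\log(nL)}}\right)
\]
consensus steps in the worst case. The implied constant depends only on $\alpha$.
\end{corollary}

\begin{proof}
At least one step is needed, since a fixed allocation has value 0 on some instance with positive optimum. The second bound of Theorem~\ref{thm:lower} gives $\alpha nL\le c(nkb+L)$. As $cL\le\alpha nL/2$, this yields $kb\ge\alpha L/(2c)$. The first bound then gives
\[
\alpha nL\le c\,(1+2c/\alpha)\,k^2b\log(nL). \qedhere
\]
\end{proof}

Theorem~\ref{thm:lower} also limits protocols with few random bits. Let $L=1$, and suppose that a protocol uses $\rho$ shared random bits, no other randomness, and obtains expected value at least $\alpha\,\OPT$. The robots can run all $2^\rho$ seeds in parallel, report their values in one more step, and keep the best allocation. This protocol is deterministic, so $2^\rho k^2b\log n=\Omega(\alpha n)$. For constant $\alpha$ and polylogarithmic $k$ and $b$, at least $(1-o(1))\log n$ random bits are therefore necessary.

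\subsection{Trade-off with the Message Length}\label{sec:long}

On list instances, the dependence on $b$ in Corollary~\ref{cor:steps} is tight up to polylogarithmic factors. Let $s=\lceil\log(r+1)\rceil$ be the number of bits needed to name a task or \emph{none}.

\begin{theorem}\label{thm:long}
Let $b\ge s$ and $\ell=\lfloor b/s\rfloor$.
\begin{enumerate}
\item[(i)] On list instances of capacity $L$, some deterministic protocol with $b$-bit messages has optimality bound $1/2$ and takes at most $9\sqrt{nL/\ell}+\lceil2L\Lambda/\ell\rceil\log(2n)$ steps.
\item[(ii)] Let $r=n$, $L=1$ and $kb\ge2s\Lambda$. The best optimality bound $\alpha^*$ of a deterministic protocol with $k$ steps and $b$-bit messages on list instances satisfies
\[
\alpha^*=\Omega\left(\min\Big\{1,\frac{k^2b}{n\log n}\Big\}\right)\qquad\text{and}\qquad \alpha^*=O\left(\frac{k^2b\log n}{n}\right).
\]
\end{enumerate}
\end{theorem}

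\begin{proof}
Fix good orders. Call a robot active if it holds fewer than $L$ tasks and its list contains an unallocated task. In each step, every active robot announces the first $\ell$ unallocated tasks of its list in its order, or all of them if there are fewer. The announced tasks are processed in index order. Each goes to the first robot that announced it and still holds fewer than $L$ tasks, if there is such a robot.

Suppose that a robot is still active after a step. It has spare capacity, so all the tasks it announced were allocated. Its list contains a further unallocated task, so it announced exactly $\ell$ tasks. The steps with an active robot therefore form a sweep of width $\ell$, and Lemma~\ref{lem:sweep} gives the number of steps in (i).

The value obtained equals the number $M$ of allocated tasks. At the end, each robot either holds $L$ tasks or has its whole list allocated. In an optimal allocation, robots of the first kind contribute at most $M$, and so do robots of the second kind. Hence $\OPT\le2M$, which proves (i).

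For (ii), stop this protocol after $k$ steps, and again let $M$ be the number of allocated tasks. Since $\ell\ge b/(2s)$, we have $k\ell\ge\Lambda$. Suppose that $M\le k^2\ell/6$. Then either no robot is still active or, because the orders are good, fewer than $\Lambda M/(k\ell)\le M$ are. Every pair in a maximum matching involves an allocated task, a robot that holds a task, or an active robot. So $\OPT\le3M$. In all cases,
\[
M\ge\min\{\OPT/3,\ k^2\ell/6\}.
\]
As $\OPT\le n$, this gives the lower bound on $\alpha^*$.

For the upper bound we may assume that $n\ge64$. Give empty lists to all but $\lfloor n/32\rfloor$ robots, and apply Theorem~\ref{thm:lower} with $L=1$ to the remaining ones.
\end{proof}

In particular, for a matching market with $n$ bidders, $n$ items and $\Theta(\log n)$-bit messages, $O(\sqrt n)$ deterministic rounds achieve half of the optimum, and every constant fraction requires $\Omega(\sqrt n/\log n)$ rounds.

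\section{Conclusions}\label{sec:concl}

This paper determined, up to polylogarithmic factors, the worst-case number of consensus steps of deterministic task allocation with short messages. For a large team of $n$ robots with monotone submodular objective functions of capacity $L$, at least $32nL$ tasks and any constant optimality bound below $1/2$, that number is $L+\sqrt{nL}$. DTTA attains it with suitable fixed search orders, and no other deterministic use of polylogarithmic messages is substantially better. Fresh random orders remove the square-root term.

Three questions remain open. The first is to close the factor $\log n$ between the bounds on the number of rounds for matching. The second is to construct good orders explicitly, since the explicit schedule of Algorithm~\ref{alg:sched} is shown to be nearly optimal only when $r=\tilde O(nL)$. The third is to extend Theorem~\ref{thm:long}(i) from list instances to all monotone submodular objective functions.

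\appendix
\section{Analysis of the Optimality Bound}

This appendix completes the proof of Theorem~\ref{thm:upper}. It uses three properties shared by both algorithms: only qualified tasks are allocated, a robot receives at most one task per step, and a threshold is left only when no robot has a qualified task.

\begin{lemma}
The allocation $(\T_a)$ returned by Algorithm~\ref{alg:ordered} or~\ref{alg:sched} has value $V\ge\frac{1-\epsilon}{2}\OPT$.
\end{lemma}

\begin{proof}
For an allocated task $j$, let $g_j$ be its marginal gain at the time of allocation. Then $V=\sum_jg_j$. Some task is allocated at the first threshold, so $V\ge d$.

Let $j$ be allocated at threshold $\theta$, and let $a$ be any robot. If $\theta=d$, then $\Delta f_a(j|\T_a)\le d\le g_j$. Otherwise $j$ was unallocated and unqualified for $a$ at the end of the previous threshold. By submodularity, $\Delta f_a(j|\T_a)\le\theta/(1-\epsilon)\le g_j/(1-\epsilon)$.

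If $j$ is never allocated, then $\Delta f_a(j|\T_a)$ is below the last threshold, which is less than $\epsilon d/((1-\epsilon)r)$.

Let $(O_a)$ be an optimal allocation. Its sets are disjoint, so monotonicity and submodularity give
\[
\OPT\le V+\sum_a\sum_{j\in O_a}\Delta f_a(j|\T_a)\le V+\frac{V}{1-\epsilon}+\frac{\epsilon d}{1-\epsilon}\le\frac{2V}{1-\epsilon}. \qedhere
\]
\end{proof}

\end{document}
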